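# The Strength of Generator Set Induction on Associative Lists and Multisets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator sets used for induction in Meseguer's inference system for Maude's NuITP are compared by what they can prove. Call a generator set *plain* if each of its terms is a product of distinct variables, other than a lone list variable. For nonempty associative lists over at least two elements, the plain generator sets fall into exactly five classes, determined by the first and last variables of their terms. Structural induction is strictly the weakest, and cons and snoc induction are incomparable. The implications between classes are first-order implications between induction schemes for universally quantified multiclauses. The separations also hold in the 20-rule system itself, for a fixed program and with arbitrary lemmas. For multisets the plain generator sets form at most two classes. These differ for the positive integers under addition, and merge when multiplication is available.

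## 1 Introduction

In inductive theorem proving there is a trade-off between the form of the induction step and the complexity of the induction formula. If arbitrary first-order formulas are allowed, the usual induction schemes simulate one another. Practical provers restrict the formulas and offer a choice of steps instead. In Meseguer's inference system [10], induction hypotheses are universally quantified clauses, and the user picks the step by giving a *generator set*. For lists with an associative constructor, the user may choose

$$\{x,\ P\cdot Q\},\qquad \{x,\ x\cdot Q\},\qquad \{x,\ Q\cdot x\},$$

among infinitely many others. These three give structural, cons and snoc induction. Meseguer observes that structural induction can be a poor fit for such constructors. Is this only a matter of convenience, or does the choice change what can be proved, even by a user who may supply any lemma?

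It changes what can be proved. Consider tail-recursive list reversal, with the result discarded:

$$f(x,R)=\mathit{true},\qquad f(x\cdot Q,R)=f(Q,x\cdot R).$$

One cons induction proves $f(Q,R)=\mathit{true}$. I show that, already for lists of bits, this equation has no proof by snoc or structural induction, whatever lemmas about this program and whatever other rules of [10] are used.

More generally, the *plain* generator sets, whose terms are products of distinct variables other than a lone list variable, have exactly five strengths when there are at least two elements:

```
        both              {x, x·y, x·Q·y}
       /    \
    cons    snoc          {x, x·Q}     {x, Q·x}
       \    /
       either             {x, x·Q, Q·x}
         |
       split              {x, P·Q}
```

Section 3 proves the implications, as first-order implications between induction schemes. Section 4 shows that there are no others, either in first-order logic or in the inference system. It also shows that the number of classes is unbounded once terms may mention particular elements. Section 5 treats multisets and numbers.

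### Relationship of this Paper to Earlier Work on List Induction

The closest results I know are those of Hetzl and Vierling [5]. They separate *quantifier-free* induction schemes of different step widths on free lists. They also show that universal quantifiers and conjunction make that hierarchy collapse. The separations below hold against induction on *all universal formulas* with parameters, in the presence of all true ∀∃ facts about the constructors. They also use no uninterpreted symbols.

## 2 Preliminaries

### 2.1 Background on the Inference System

A *program* $\mathcal E$ is a ground convergent, sufficiently complete equational theory whose constructors are free modulo axioms. Its initial algebra is $T_{\mathcal E}$. A *multiclause* is a formula $\Gamma\to\bigwedge_l\Delta_l$, where $\Gamma$ is a conjunction of equations and each $\Delta_l$ is a disjunction of equations.

A goal $[\overline X,\mathcal E,H]\Vdash\varphi$ consists of constants $\overline X$, clauses $H$ and a multiclause $\varphi$. It *holds in* an algebra $M$ if the universal closure of $\varphi$ is true under every interpretation of $\overline X$ that makes $H$ true. A *proof* is a finite closed tree built with the 20 rules of [10, §4]. No rule changes $\mathcal E$.

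A *generator set* for a sort $s$ is a finite set $G$ of constructor terms whose instances cover the ground constructor terms of sort $s$. The rule **GSI** inducts on a variable $z$ of $\varphi$. For each $u\in G$ it asks for a proof of $\varphi\{z\mapsto u\}$ from the hypotheses $\varphi\{z\mapsto v\}$. Here $v$ ranges over the proper subterms of $u$, modulo the axioms, of sort at most $s$. The variables of $u$ are frozen, and the other variables of $\varphi$ stay universally quantified.

**Definition 1.** A set $S\subseteq M_s$ is *definable* if $S=\{w: M\models\forall\vec y\,\varphi(w,\vec y,\vec c)\}$ for a multiclause $\varphi$ and parameters $\vec c$. It is *$G$-closed* if, for every $u\in G$ and every assignment $\rho$, it contains $u\rho$ whenever it contains $v\rho$ for all the subterms $v$ above. The first-order scheme $\mathrm{Ind}(G)$ says that every definable $G$-closed set is all of $M_s$.

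Universally quantified multiclauses are closed under substitution, universal quantification and the addition of equations to the premise. They are also closed under disjunction, since

$$\Big(\Gamma\to\bigwedge_l\Delta_l\Big)\vee\Big(\Gamma'\to\bigwedge_m\Delta'_m\Big)\ \equiv\ \Gamma\wedge\Gamma'\to\bigwedge_{l,m}(\Delta_l\vee\Delta'_m).$$

### 2.2 Associative Lists in a Nutshell

Nonempty lists have sorts $\mathit{Elt}<\mathit{List}$ and an associative constructor $\cdot$. Variables $x,y$ have sort $\mathit{Elt}$, and $P,Q,R,T$ have sort $\mathit{List}$. Elements are built by many-sorted constructors that take no argument of sort $\mathit{Elt}$ or $\mathit{List}$. They may be, for example, bits, or Peano numbers under a unary wrapper. Let $A$ be the set of ground elements.

The theory $\mathsf L$ has the following axioms, all true of ground lists.

1. Concatenation is associative, and $x\ne P\cdot Q$.
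2. (Levi's lemma.) If $PQ=RT$, then either $P=R$ and $Q=T$, or for some list $V$ either $P=RV$ and $T=VQ$, or $R=PV$ and $Q=VT$.
3. Every list that is not an element has the form $x\cdot Q$ and the form $P\cdot y$.

In a model of $\mathsf L$, call a list *finite* if it is a product of finitely many elements. Call $v$ a *proper factor* of $w$ if $w$ has one of the forms $Pv$, $vR$, $PvR$. Factors, prefixes and suffixes include $w$ itself. The axioms give the following facts.

- A factor of $vw$ is a factor of $v$, a factor of $w$, or a suffix of $v$ followed by a prefix of $w$. Factors of finite lists are finite. A proper factor of $xvy$ is a factor of $xv$ or of $vy$.
- A list that is not finite has the form $x_1\cdots x_p\,Q\,y_1\cdots y_q$ for all $p,q$.
- The list $v$ is a factor of $w$ iff $\exists x,P,R\ (xwx=PvR)$. It is a prefix of $w$ iff $\exists x,R\ (wx=vR)$. These relations may therefore occur in the premise of a multiclause.

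## 3 Classification of Plain Generator Sets

**Definition 2.** A generator set for $\mathit{List}$ is *plain* if each of its terms is a product of pairwise distinct variables and is not a lone list variable. Its *type* is given by the first row that applies.

| Type | Condition |
|---|---|
| split | some term both begins and ends with a list variable |
| either | some term begins with a list variable, and some term ends with one |
| cons | some term ends with a list variable |
| snoc | some term begins with a list variable |
| both | otherwise |

Types are ordered as in the diagram of Section 1. For example, $\{x,\ x\cdot y,\ x\cdot P\cdot Q\}$ has type cons.

Write **Split**, **Cons** and **Snoc** for the schemes of $\{x,P\cdot Q\}$, $\{x,x\cdot Q\}$ and $\{x,Q\cdot x\}$. Each of Cons and Snoc implies Split, since a set that contains the elements and is closed under products is closed under both extensions.

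**Theorem 1 (Classification Theorem).** *Let $G$ be plain. In every model of $\mathsf L$, with any further operations, $\mathrm{Ind}(G)$ is equivalent to the condition listed for the type of $G$:*

| split | either | cons | snoc | both |
|---|---|---|---|---|
| Split | Cons or Snoc | Cons | Snoc | Cons and Snoc |

*Proof.* **From $\mathrm{Ind}(G)$ to the listed condition.** Every term of $G$ is an element variable or a product of two proper subterms. So a set that contains the elements and is closed under products is $G$-closed, and $\mathrm{Ind}(G)$ implies Split.

If no term begins with a list variable, every $\{x,x\cdot Q\}$-closed set is $G$-closed, so $\mathrm{Ind}(G)$ implies Cons. The same holds symmetrically for Snoc. This settles every type except *either*.

For that type, suppose that $S_1$ violates Cons and $S_2$ violates Snoc. The set

$$S=\{w:\ \forall P,Q\ (w=PQ\to P\in S_1\vee Q\in S_2)\}$$

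is definable, contains the elements, and is not everything. Suppose $xw\notin S$, say $xw=PQ$ with $P\notin S_1$ and $Q\notin S_2$. Then $P$ is not an element, so $P=xT$ and $w=TQ$ for some $T$. Since $T\notin S_1$, we get $w\notin S$. Thus $S$ is closed under $w\mapsto xw$, and symmetrically under $w\mapsto wx$. Every term of $G$ begins or ends with an element variable, so $S$ violates $\mathrm{Ind}(G)$.

**From the listed condition to $\mathrm{Ind}(G)$.** Let $S$ be definable and $G$-closed. Since $G$ covers the ground lists of every length, induction on length puts every finite list in $S$. Some term of $G$ contains a list variable, and every list that is not finite is an instance of that term. Hence:

$$\text{if all proper factors of } w \text{ are in } S,\text{ then } w\in S.\tag{1}$$

Let $S^\circ$ be the definable set of lists all of whose factors are in $S$. It contains the finite lists. It suffices to show that $S^\circ$ is everything.

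*Claim 1. If some $u\in G$ ends with a list variable, then $S^\circ$ is closed under $w\mapsto xw$.*

Let $w\in S^\circ$. A factor of $xw$ that is neither finite nor a factor of $w$ has the form $xv$, with $v$ a prefix of $w$. Write $v=x_2\cdots x_mQ$, where $u$ has $m+1$ variables. Then $xv$ is an instance of $u$ in which every variable but the last is an element. The instances of the proper subterms are finite or are suffixes of $v$. So $xv\in S$.

Claim 1 and its mirror image settle the types *cons*, *snoc* and *either*.

*Claim 2. If some $u\in G$ begins and ends with list variables, then $S^\circ$ is closed under products.*

By the description of the factors of a product, it suffices to show $v_1v_2\in S$ for $v_1,v_2\in S^\circ$. If $v_1$ is finite, apply Claim 1. Otherwise write $v_1=Px_1\cdots x_m$, where $u$ has $m+2$ variables. Then $v_1v_2$ is an instance of $u$. The instances of the proper subterms are factors of $v_1$ or of $x_1\cdots x_mv_2$, and the latter list is in $S^\circ$ by Claim 1.

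This settles the type *split*.

*Claim 3. If Snoc holds, then $S^\circ$ is closed under $w\mapsto xw$.*

Fix $w\in S^\circ$ and $x$, and put

$$S'=\{v:\ v\text{ is a prefix of }w\to xv\in S^\circ\}.$$

This set is definable and contains the elements. If $v\in S'$ and $vy$ is a prefix of $w$, then $xv$ and $vy$ are in $S^\circ$. So $xvy\in S^\circ$ by (1). By Snoc, $w\in S'$.

Claim 3 followed by Cons settles the type *both*. □

In particular, anything that follows from cons induction, and also follows from snoc induction, already follows from induction with $\{x,\ x\cdot Q,\ Q\cdot x\}$.

## 4 Separation of the Five Types

**Example 1.** Add a sort $\mathit{Bool}$ with constructors $\mathit{true}$ and $\mathit{false}$. The program LEFT consists of the two equations for $f$ in Section 1. Its mirror image is RIGHT. The program ENDS is

$$g(x,R,T)=\mathit{true},\qquad g(x\cdot Q,R,T)=g(Q,x\cdot R,T),\qquad g(Q\cdot x,R,T)=g(Q,R,T\cdot x).$$

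These programs terminate by a recursive path order that compares arguments lexicographically. Every ground call rewrites to $\mathit{true}$, so they are ground convergent and sufficiently complete. The *goal* of LEFT and of RIGHT is $f(Q,R)=\mathit{true}$. The goal of ENDS is $g(Q,R,T)=\mathit{true}$.

Write $G\preceq G'$ if, for every program $\mathcal E$ over our lists, every multiclause that follows in first-order logic from $\mathcal E$, $\mathsf L$ and $\mathrm{Ind}(G)$ also follows from $\mathcal E$, $\mathsf L$ and $\mathrm{Ind}(G')$.

**Theorem 2 (Separation Theorem).** *Let $|A|\ge2$, and let $G$ and $G'$ be plain. Then $G\preceq G'$ iff $\mathrm{type}(G)\le\mathrm{type}(G')$. If $\mathrm{type}(G)\not\le\mathrm{type}(G')$, then the goal of one of LEFT, RIGHT and ENDS:*

1. *is proved in the system of [10] by one application of **GSI** with $G$, followed by simplification; and*
2. *has no proof in that system in which **GSI** at sort List uses only plain generator sets of type at most $\mathrm{type}(G')$.*

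Item 2 places no restriction on lemmas, case analysis, narrowing induction, or induction at other sorts. Its proof uses nonstandard algebras of the following kind.

**Definition 3.** An algebra is *admissible* for $\mathcal E$ if it satisfies $\mathcal E$, satisfies every ∀∃ constructor sentence true in $T_{\mathcal E}$, and agrees with $T_{\mathcal E}$ on all sorts other than $\mathit{List}$.

Admissible algebras are models of $\mathsf L$. Call a set *existential* if it is defined by an existential formula with parameters. Complements of definable sets are existential. The next two results are proved in Appendices A and B.

**Proposition 1.** *Let $a,b\in A$ be distinct.*

*(a) LEFT has an admissible algebra in which its goal fails and Snoc holds, even for all universal formulas with parameters.*

*(b) ENDS has an admissible algebra in which its goal fails, and in which a nonempty existential set $B$ contains a finite list whenever*

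$$PbQ\in B\ \text{ implies that one of }\ P,\ Pb,\ bQ,\ Q\ \text{ is in }B.\tag{2}$$

*In this algebra $g(Q,R,T)=\mathit{true}$ whenever an element other than $a$ and $b$ occurs in $Q$.*

**Proposition 2.** *Let $M$ be admissible for LEFT, RIGHT or ENDS. Suppose that $M\models\mathrm{Ind}(G)$ for every $G$ used by **GSI** at sort List in a given proof. Then the goal proved holds in $M$.*

*Proof of Theorem 2.* If $\mathrm{type}(G)\le\mathrm{type}(G')$, then $G\preceq G'$ by Theorem 1. Otherwise one of three cases occurs.

**Case (1): $G$ has type cons or both, and $G'$ has type at most snoc.** Use LEFT, and induct on $Q$ with $G$. A term without list variables gives a subgoal that evaluates to true. Every other term is $x_1\cdots x_p\,v$, where $p\ge1$ and $v$ begins with a list variable. Its subgoal simplifies to

$$f(\overline v,\ \overline x_p\cdots\overline x_1\cdot R)=\mathit{true},$$

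which is an instance of the hypothesis $f(\overline v,R)=\mathit{true}$. This proves item 1. The same argument derives the goal from $\mathrm{Ind}(G)$ in first-order logic.

By Theorem 1, the algebra of Proposition 1(a) satisfies the scheme of every plain generator set of type at most snoc. It falsifies the goal. Hence $G\not\preceq G'$, and Proposition 2 gives item 2.

**Case (2): $G$ has type snoc or both, and $G'$ has type at most cons.** This is the mirror image of Case (1), with RIGHT.

**Case (3): $G$ has type either, and $G'$ has type split.** Use ENDS. Every term of $G$ begins or ends with an element variable. Simplification strips these outer variables and reaches either true or an instance of a hypothesis. This proves item 1.

In the algebra of Proposition 1(b), let $S$ be definable, contain the elements and be closed under products. Its complement satisfies (2) and contains no finite list, so it is empty. Thus Split holds, and we conclude as in Case (1). □

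Plainness is needed for the number of classes to be bounded.

**Corollary 1.** *Let $a,b_1,\dots,b_k\in A$ be distinct. For $J\subseteq\{1,\dots,k\}$ put*

$$G_J=\{x,\ x\cdot Q\}\cup\{P\cdot b_j\cdot Q: j\in J\}.$$

*Then $\mathrm{Ind}(G_I)$ implies $\mathrm{Ind}(G_J)$ in all models of $\mathsf L$, with any further operations, iff $I\subseteq J$. So if $A$ is infinite, every finite partial order embeds into the implication order of generator sets.*

*Proof.* If $I\subseteq J$, every $G_J$-closed set is $G_I$-closed. If $j\in I\setminus J$, take the algebra of Proposition 1(b) with $b=b_j$. The complement of a $G_I$-closed set satisfies (2) and contains no finite list, so $\mathrm{Ind}(G_I)$ holds. The set $\{Q:\forall R,T\ g(Q,R,T)=\mathit{true}\}$ is $G_J$-closed but is not everything. □

## 5 Multisets and Numbers

Now let the constructor $\cup$ be associative and commutative, with $\mathit{Elt}<\mathit{MSet}$. Plainness and admissibility are defined as before, with $\mathit{MSet}$ in place of $\mathit{List}$. The theory $\mathsf K$ says:

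1. Union is associative and commutative, and $x\ne U\cup V$.
2. Every multiset that is not an element has the form $x\cup U$.
3. If $U_1\cup U_2=V_1\cup V_2$, there are $T_{ij}$, some possibly absent, with $U_i=T_{i1}\cup T_{i2}$ and $V_j=T_{1j}\cup T_{2j}$.

Call $V$ a *proper part* of $U$ if $U=V\cup T$ for some $T$, and a *part* if this holds or $V=U$. Let **Split** and **Add** be the schemes of $\{x,U\cup V\}$ and $\{x,x\cup U\}$. Add implies Split.

### 5.1 At Most Two Classes

**Theorem 3.** *Let $G$ be plain. In every model of $\mathsf K$, with any further operations, $\mathrm{Ind}(G)$ is equivalent to Split if some term of $G$ has no element variable, and to Add otherwise.*

*Proof.* That $\mathrm{Ind}(G)$ implies the stated scheme is shown as for lists.

Conversely, let $S$ be definable and $G$-closed. As before, $S$ contains the finite multisets, and it contains $U$ if it contains all proper parts of $U$. So the set $S^\circ$ of multisets all of whose parts are in $S$ is definable, as $\{U:\forall V,T\,(U=V\cup T\to V\in S)\}$.

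Both schemes can be used *within* a multiset $U$: to prove that $U$ lies in a definable set $D$, it suffices to verify the steps for parts of $U$. Indeed, apply the scheme to $\{V: V\text{ is a proper part of }U\to V\in D\}$, and then take one more step.

**Case (1): Split holds, and $G$ contains $U_1\cup\dots\cup U_k$, with $k\ge2$.** Let $C_k$ be the statement that a union $U_1\cup\dots\cup U_k$ is in $S^\circ$ whenever deleting any one $U_i$ leaves a member of $S^\circ$.

A part of such a union either omits some $U_i$, or is an instance of the given term whose proper subterms each omit some $U_i$. So $C_k$ holds for this $k$.

Next, $C_{m+1}$ implies $C_m$ for $m\ge2$. Assume the hypothesis of $C_m$. We show, by induction on $j$, that $V_1\cup\dots\cup V_m\in S^\circ$ whenever each $V_i$ is a part of $U_i$ and $V_{j+1},\dots,V_m$ are elements. For $j=0$ the union is finite. To pass from $j-1$ to $j$, fix the other $V_i$ and apply Split to $V_j$ within $U_j$. The base is the case $j-1$, and the step is $C_{m+1}$.

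Finally, $C_2$ says that $S^\circ$ is closed under unions, so Split makes it everything.

**Case (2): Add holds.** Let $D_m$ be the statement that $x_1\cup\dots\cup x_m\cup U$ is in $S^\circ$ whenever deleting any one $x_i$ leaves a member of $S^\circ$.

Some term of $G$ contains a multiset variable and has $m+1\ge2$ variables in all. A part of $x_1\cup\dots\cup x_m\cup U$ that is not finite and omits no $x_i$ is an instance of this term. Each of its proper subterms is finite or omits some $x_i$. So $D_m$ holds for this $m$.

For $m\ge1$, $D_{m+1}$ implies $D_m$: apply Add within $U$ to $\{V:x_1\cup\dots\cup x_m\cup V\in S^\circ\}$, using $D_{m+1}$ for the step. Finally, $D_1$ and Add make $S^\circ$ everything. □

### 5.2 The Positive Integers, without and with Multiplication

With a single element $1$, multisets are the positive integers under $+$. The program COUNT has a separate sort of Peano numbers $n$, and the equations

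$$h(x,n)=\mathit{true},\qquad h(x+U,n)=h(U,s(n)).$$

Its goal $h(U,n)=\mathit{true}$ is proved by one **GSI** with $\{x,x+U\}$, followed by simplification.

**Theorem 4.** *COUNT has an admissible algebra that satisfies Split and falsifies its goal. Hence Split does not imply Add, and the goal has no proof in which **GSI** at sort MSet uses only $\{x,U+V\}$.*

*Proof.* Take an elementary extension $\mathbb Z^*$ of $(\mathbb Z,+,<)$ and an infinite $N>0$ in it. Interpret multisets as the positive members of $\mathbb Z^*$, and keep the other sorts standard. Put $h(U,n)=\mathit{false}$ iff $U+n=N$. This algebra is admissible, and $h(N,0)=\mathit{false}$.

Let $B\ne\emptyset$ be existential. There is a Presburger formula $\psi$ with parameters such that $U\in B$ iff $\psi(U,\vec n)$ holds for some *standard* tuple $\vec n$. Let $\mu(\vec n)$ be the least $U>0$ with $\psi(U,\vec n)$, where there is one.

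A Presburger-definable function is affine, with standard rational slopes, on each of finitely many pieces of its domain [3]. So the values of $\mu$ at standard tuples lie in finitely many cosets of $\mathbb Z$. Choose a value $U$ in the lowest coset. Then $U\in B$, and no member of $B$ is infinitely smaller than $U$.

Suppose that the complement of $B$ contains $1$ and is closed under $+$. Then $U$ is infinite, so neither $\lfloor U/2\rfloor$ nor $\lceil U/2\rceil$ is in $B$. Their sum is $U$, a contradiction. So Split holds. The last assertion follows from Proposition 2, which Appendix B also proves for COUNT. □

**Theorem 5.** *Suppose that the multisets of $M$ are the positive members of a discretely ordered commutative ring, with union $+$ and only element $1$. Suppose also that ring multiplication is an operation of $M$. Then Split implies Add in $M$.*

This covers the nonzero naturals in any model of the theory NATURAL of [10, Appendix A] that satisfies the true ∀∃ constructor sentences.

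*Proof.* Suppose that a definable set $S$ contains $1$, is closed under successor, and omits some $e$. The initial segment $I=\{n:\forall k\le n\ (k\in S)\}$ is closed under successor and lies below $e$. Put $m=2e$, $c=m+1$ and $d=c^2-1$.

Call a pair $(n,Y)$ of positive numbers *good* if $n\le m$ and, for some $X>0$,

$$X^2-dY^2=1,\qquad X\equiv1,\qquad Y\equiv n\pmod m.$$

Goodness is expressed by an existentially quantified conjunction of equations. The pair $(1,1)$ is good, with $X=c$, and it is the only good pair with $Y=1$.

If $(n,Y)$ is good and $n>1$, put $X'=cX-dY$ and $Y'=cY-X$. Then $X'^2-dY'^2=1$, $X'\equiv1$ and $Y'\equiv n-1$. Comparing squares, and using $Y>1$, gives $X'>0$ and $0<2Y'\le Y$. So $(n-1,Y')$ is good.

It follows that the definable set

$$\{y:\ \text{every good }(n,Y)\text{ with }Y\le y\text{ has }n\in I\}$$

is closed under doubling. It is an initial segment containing $1$, so it is closed under addition. By Split it is everything. Hence every good pair has $n<e$.

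If $(n,Y)$ is good with witness $X$, then $2n\le m$, so $(2n,2XY)$ is good with witness $2X^2-1$. Therefore the definable set

$$\{z:\ \text{no good }(n,Y)\text{ has }nz\ge e\}$$

contains $1$ and is closed under addition, because $n(z+z')\le2n\max(z,z')$. It omits $e$, since $(1,1)$ is good. This contradicts Split. □

## 6 Related Work and Conclusions

Bounding a prover by a first-order theory, and then building nonstandard models of that theory, is the method of Hetzl, Vierling and their collaborators [5, 6, 7, 12]. Hetzl and Wong [7] compare step, strong and polynomial induction in arithmetic, and Hetzl and Weiser [6] compare fragments of open induction.

For numbers, Split is a relative of Buss's polynomial induction [2]. With arbitrary formulas, Split yields Cons by Solovay's shortening of cuts [4], applied to $\{P:\forall Q\,(Q\in S\to PQ\in S)\}$. This costs a quantifier alternation, and Theorem 2 shows that universal formulas cannot in general do the same work.

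Several ingredients of the proofs are borrowed. Modifying factors that no variable boundary cuts is a standard way to prove inexpressibility by word equations [1, 8]. Building a model of restricted induction by finite extensions goes back at least to Paris and Wilkie [11]. Pell equations were used with Diophantine induction by Kaye [9]. To the best of my knowledge, the classification and the separation of cons from snoc induction for universal formulas are new.

Two limits should be kept in mind. First, Theorems 1, 3 and 5 concern first-order schemes; I have not given rule-by-rule translations inside the 20-rule system. Second, the separations concern a fixed program, and new function definitions can remove them. For instance, an involution that fixes elements and reverses products makes Cons and Snoc equivalent. So when a proof attempt fails, the remedy may have to be a new generator set or a new function, since no lemma may suffice. A classification of generator sets with repeated variables or element patterns remains open.

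## A Proof of Proposition 1

Each algebra is built around one infinite list, which is revealed a finite piece at a time.

### A.1 Stages and Refinements

For $n\ge1$, the *code* $\langle n\rangle$ is the word $ba^nb$. *Gaps* are new symbols, which stand for parts of the list not yet revealed. A *stage* $W$ is a product of codes and gaps that contains at least one gap and repeats no code and no gap.

The algebra $M_W$ has as lists the nonempty words over $A$ and the gaps of $W$. Its other sorts are standard. Write $\tilde u$ for the reversal of $u\in A^*$. For LEFT and ENDS respectively, define

$$f(Q,R)=\mathit{false}\iff W=uQ\text{ and }R=\tilde ua\ \text{ for some }u\in A^*,$$

$$g(Q,R,T)=\mathit{false}\iff W=uQv,\ R=\tilde ua\text{ and }T=a\tilde v\ \text{ for some }u,v\in A^*.$$

The base equations hold because $W$ contains a gap. The recursive equations hold because appending $x$ to $u$ prepends $x$ to $\tilde u$, and symmetrically for $v$. The goals fail, since $f(W,a)=g(W,a,a)=\mathit{false}$. The last assertion of Proposition 1(b) is immediate.

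A *refinement* of $W$ is a substitution $\sigma$ that sends each gap to a product of codes and gaps *containing a gap*, and for which $W\sigma$ is a stage. It is injective on words, since any one gap of $\sigma(X)$ marks the copies of $\sigma(X)$. Hence it preserves $f$ and $g$, and embeds $M_W$ in $M_{W\sigma}$. Refinements compose.

A product of codes and gaps neither begins nor ends with $a$. So for any substitution $\sigma$ of such products for gaps:

$$\text{if }n>|w|,\text{ every occurrence of }\langle n\rangle\text{ in }w\sigma\text{ is one of the codes of some }\sigma(X).\tag{3}$$

Let $\iota_n$ insert one fixed new gap after every occurrence of $\langle n\rangle$ in a word. This map is injective, since erasing the new gap undoes it.

**Lemma 1 (Insertion).** *Let $\theta$ be quantifier-free, with $r$ occurrences of concatenation. Let $\rho$ be an assignment whose lists are words over $A$ and gaps. For all but at most $r$ values of $n$:*

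1. *$\rho$ and $\iota_n\circ\rho$ satisfy the same constructor equations of $\theta$.*
2. *For LEFT, if $\rho$ satisfies $\theta$ in $M_W$ and $\langle n\rangle$ occurs in $W$ after a gap, then $\iota_n\circ\rho$ satisfies $\theta$ in $M_{\iota_n(W)}$.*

*Proof.* We have $\iota_n(vw)=\iota_n(v)\iota_n(w)$ unless an occurrence of $\langle n\rangle$ overlaps both $v$ and $w$. This happens for at most one $n$, because one of the two symbols at the junction is then an $a$ whose maximal run has length $n$.

Exclude these $n$ for the $r$ junctions of $\theta$. Then $\iota_n$ commutes with the evaluation of every list subterm of $\theta$. Injectivity gives item 1.

For item 2, suppose that $W=uQ$ and $R=\tilde ua$. The code $\langle n\rangle$ occurs in $W$ only after a gap, so it lies in $Q$ and occurs in neither $u$ nor $R$. Hence $\iota_n(W)=u\,\iota_n(Q)$ and $\iota_n(R)=\tilde ua$. Conversely, these two equations give the original ones when the new gap is erased. So the values of $f$ are preserved. □

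**Lemma 2 (Filling).** *Let $\rho$ satisfy a quantifier-free formula $\theta$ in $M_W$, and choose some but not all of the gaps of $W$. There is a substitution $\tau$ of products of codes for the chosen gaps such that $W\tau$ is a stage and $\rho\tau$ satisfies $\theta$ in $M_{W\tau}$.*

*Proof.* It suffices to treat one gap $Y$. Let $m$ exceed three times the length of $W$ and of the value of each list subterm of $\theta$. Put $\tau(Y)=\langle m\rangle\langle m+1\rangle$.

On words shorter than $m$ the map $\tau$ is injective, because the maximal runs $a^m$ mark the copies of $\tau(Y)$. So constructor equations keep their truth values.

If $g(Q,R,T)$ is false, then clearly so is $g(Q\tau,R\tau,T\tau)$. Conversely, suppose that

$$W\tau=u(Q\tau)v,\qquad R\tau=\tilde ua,\qquad T\tau=a\tilde v.$$

If $Y$ occurred in $R$ or $T$, then $\langle m+1\rangle\langle m\rangle$ would be a factor of $u$ or $v$. But it is not a factor of $W\tau$. So $R=\tilde ua$ and $T=a\tilde v$. Then $|uQv|<m$, and injectivity gives $W=uQv$. The argument for $f$ is the same, without $v$ and $T$. □

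**Lemma 3 (Witnesses).** *Let the constructor sentence $\forall\vec z\,\exists\vec y\,\theta$, with $\theta$ quantifier-free, be true in the initial algebra. Let $\vec c$ be in $M_W$. Then $M_{W\sigma}\models\exists\vec y\,\theta(\vec c\sigma,\vec y)$ for some refinement $\sigma$.*

*Proof.* Let $r$ be as in Lemma 1. Let $\kappa$ replace each gap by a product of $r+1$ codes. Take all these codes distinct, with indices greater than the lengths of $W$ and of the lists in $\vec c$. The tuple $\vec c\kappa$ is ground, so it has ground witnesses.

For each gap $X$ in turn, apply Lemma 1(1) to the current assignment, with one of the $r+1$ codes of $\kappa(X)$. By (3), the effect on $\vec c\kappa$ is to insert one gap into $\kappa(X)$. When all gaps have been treated, $\kappa$ has become the required refinement. □

### A.2 The Limit Algebras

Start with a single gap, and build a chain of stages, each obtained from the last by a refinement. Let $M$ be the union of their algebras along the embeddings.

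Consider an existential set $B=\{v:\exists\vec y\,\theta(v,\vec y,\vec c)\}$, with $\vec c$ in $M_W$. Say that a refinement $\sigma$ of $W$ *puts $v$ into $B$* if $M_{W\sigma}\models\exists\vec y\,\theta(v,\vec y,\vec c\sigma)$. Every member of $B$ in $M$ is put into $B$ by all sufficiently late stages.

There are countably many tasks of the following kinds. Each is performed at some stage $W$ at which its parameters exist.

- **(T0)** Infinitely often, replace every gap by $X'\langle n\rangle X''\langle n'\rangle X'''\langle n''\rangle$, using new gaps and unused codes.
- **(T1)** For each true ∀∃ constructor sentence and each tuple $\vec c$, apply Lemma 3.
- **(T2), for LEFT.** For each $\theta$, $\vec c$ and list $w$, write $w=w_1\cdots w_k$, where each $w_i$ is an element or a gap of $W$. Say that $\sigma$ *reaches* $i\in\{0,\dots,k\}$ if it puts into $B$ a word $(w_1\cdots w_i)\sigma\cdot t$ with $t\in A^*$. If any index can be reached, apply a refinement that reaches the least one.
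- **(T3), for ENDS.** For each $\theta$ and $\vec c$, if some refinement puts a word of $A^+$ into $B$, apply one.

The algebra $M$ satisfies the program and falsifies its goal. By (T1) it is admissible.

**Proof of (a).** Suppose that an existential set $B$ contains a list $w$, contains no element, and contains $v$ whenever it contains $vx$. We derive a contradiction.

Let $W$ be the stage at which (T2) was performed for $B$ and $w$. A later stage reaches $k$, so the task reached a least index $i$. Deleting final elements shows that $i\ge1$ and $w_1\cdots w_i\in B$. By minimality of $i$, the symbol $w_i$ is a gap $X$.

Let $\ell$ bound the lengths of $w$ and of the lists in $\vec c$ at stage $W$. Let $r$ be as in Lemma 1. By (T0), at some later stage

$$X=t\cdot\langle n_0\rangle\cdots\langle n_{r+\ell}\rangle,$$

where $t$ is a product of codes and gaps that contains a gap. Deleting final elements gives $v=w_1\cdots w_{i-1}t\in B$. Pass to a stage $W\sigma$ that also contains witnesses for $v\in B$, and write $t$ again for its image there.

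One of the displayed indices, say $n$, exceeds $\ell$ and is not excluded by Lemma 1. Its code follows a gap in $W\sigma$. Let $\sigma'$ agree with $\sigma$, except that $\sigma'(X)=\iota_n(\sigma(X))$. Then $\iota_n(W\sigma)=W\sigma'$, and by (3),

$$\iota_n(\vec c\sigma)=\vec c\sigma',\qquad \iota_n(v)=(w_1\cdots w_{i-1})\sigma'\cdot t.$$

By Lemma 1(2), $\sigma'$ puts the latter word into $B$.

Now fill all gaps of $t$ by Lemma 2. The substitution $\sigma'\tau$ is still a refinement of $W$: the image of $X$ keeps the inserted gap, and the images of the other gaps are unchanged. It reaches $i-1$, contradicting minimality. So Snoc holds for all universal formulas.

**Proof of (b).** Let $B$ be existential, satisfy (2), and contain $w$. Take a stage $W$ that contains $w$ and comes after (T3) was performed for $B$. We may assume that $w$ contains a gap.

By (T0), each gap $X$ of $W$ later takes the form

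$$X=X_1\,b\,X_2\,b\,X_3,$$

where each $X_j$ is a word containing a gap. Cut $w$ at all these displayed copies of $b$. Repeated use of (2) shows that $B$ contains a single piece, possibly with a $b$ attached at either end.

A piece either is some $X_2$, or has the form $X_3\,t\,Y_1$ with $t\in A^*$, where $X_3$ or $Y_1$ may be absent. In both cases, for every gap $Z$ of $W$, some $Z_j$ shares no gap with the piece.

Pass to a stage that contains witnesses for this member of $B$, and fill all the gaps in it by Lemma 2. The image of every gap of $W$ still contains a gap. We have thus found a refinement of $W$ that puts a word of $A^+$ into $B$. It also refines the earlier stage at which (T3) was performed, so that task put such a word into $B$. □

## B Proof of Proposition 2

Let $\mathcal E$ be LEFT, RIGHT, ENDS or COUNT, and let $M$ be admissible. Three features of these programs are used.

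- The only defined symbol has sort $\mathit{Bool}$, and its equations are unconditional. No operation takes a Boolean argument, so all terms of other sorts are constructor terms.
- Every operation is defined on top sorts, so the kind completion of [10] adds no new terms.
- The defined symbol lacks the finite variant property, since its variants with value $\mathit{true}$ need arguments of unbounded length. So the finite variant subtheory used by the rules is the constructor theory.

We check that if the premises of a rule hold in $M$, then so does its conclusion.

**SUBL, SUBR, CS, ERL, ERR, LE, SP, VA, EQ, Cut.** These steps are valid in first-order logic with equality over $\mathcal E$. The rule **∃** does not apply to the goals considered.

**EPS, ICC, and the simplification of hypotheses.** These use equational and propositional reasoning from $\mathcal E$ and the hypotheses, together with the equality predicates. On sort $\mathit{Bool}$ the equality predicate uses only reflexivity and $\mathit{true}\ne\mathit{false}$. On the other sorts it replaces a constructor equation by a quantifier-free constructor formula equivalent to it in $T_{\mathcal E}$. That equivalence is a true universal constructor sentence, so it holds in $M$.

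**CVUFR, VARSAT.** Each relies on a true universal constructor sentence.

**CVUL, CAS.** Completeness of a finite set of unifiers of $\Gamma$, and coverage by a generator set, are expressed by

$$\forall\vec z\,\Big(\Gamma\to\bigvee_\alpha\exists\vec y\ \vec z=\vec z\alpha\Big)\qquad\text{and}\qquad\forall z\,\bigvee_{u\in G}\exists\vec y\ z=u.$$

Both are true ∀∃ constructor sentences, so they hold in $M$. A counterexample to the conclusion therefore gives a counterexample to some premise.

**NS, NI.** By sufficient completeness, the finitely many narrowing substitutions cover all values of the variables of the narrowed call. This is again a true ∀∃ constructor sentence. Under each substitution, the call equals the corresponding right-hand side by $\mathcal E$.

The rule **NI** adds hypotheses only for subcalls whose arguments are all subterms of the corresponding original arguments. In each recursive equation of our programs an accumulator grows, so there are no such subcalls.

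**GSI.** Fix an interpretation of $\overline X$ that satisfies $H$. The premises say that the set defined by the goal is $G$-closed. At sort $\mathit{List}$, or $\mathit{MSet}$, the conclusion follows from the assumption $M\models\mathrm{Ind}(G)$. Every other sort is standard, so there it follows by induction on term size. □
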